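# How Many Rows of the Distance Matrix Does an Exact Medoid Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The `trimed` algorithm of Newling and Fleuret finds the medoid of any finite metric space. On $N$ random points in $\mathbb R^d$ it reads about $N^{1/2}$ rows of the distance matrix. We determine how few rows an algorithm with the same guarantee can read. For Euclidean data with $d\ge2$ the answer is
$$\Theta\big(N^{(d-1)/(3d-1)}\big),$$
which is $N^{1/5}$ in the plane and below $N^{1/3}$ in every dimension. Our algorithm `multimed` attains the upper bound under every norm, without knowing the norm, the dimension or any coordinates. On Euclidean data a fast version has total expected run time $O(N^{1+(d-1)/(3d-1)})$. The lower bound holds even if the rows are chosen with full knowledge of the input. We also show that bounds combining any fixed number of rows cannot improve the exponent $1/2$.

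## 1 Introduction

Let $x_1,\dots,x_N$ be points of a metric space, with distances $D(i,l)$. Following Newling and Fleuret (2017), we call
$$E(i)=\frac1N\sum_{l=1}^N D(i,l)$$
the *energy* of element $i$. A *medoid* is an element of least energy $E^*$. To *compute* element $i$ is to obtain its whole *row* $D(i,\cdot)$. Rows are the natural unit of cost on a network, where each takes one run of Dijkstra's algorithm.

An *exact row algorithm* accesses its input only through rows. It must return a medoid for every finite metric and every outcome of its random choices. Distributional assumptions may explain its speed, but its correctness cannot depend on them. We ask how many rows the best such algorithm needs on random data. Throughout, $d\ge 2$ is fixed and
$$\gamma=\frac{d-1}{3d-1}.$$

### 1.1 Medoid algorithms and our contribution

`trimed` is an exact row algorithm. It eliminates element $i$ when some computed element $p$, called a *pivot*, shows through $E(i)\ge|E(p)-D(p,i)|$ that $i$ cannot beat the best element so far. Newling and Fleuret give an $O(N^{1/2})$ bound on the number of rows, and suggest that bounds involving several points might do better.

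Our algorithm `multimed` uses a different pivot for each term of the energy. We prove that it computes $O(N^\gamma)$ rows in expectation under any norm on $\mathbb R^d$ (Theorem 3.2). For Euclidean data, the stronger bounds can be used at a total cost proportional to that of reading the rows (Theorem 4.1).

| | `trimed` | ours, $d=2$ | ours, $d=3$ | ours, any $d$ |
|---|---|---|---|---|
| rows | $N^{1/2}$ | $N^{1/5}$ | $N^{1/4}$ | $o(N^{1/3})$ |
| run time | $N^{3/2}$ | $N^{6/5}$ | $N^{5/4}$ | $o(N^{4/3})$ |

### 1.2 Lower bounds and our contribution

On Euclidean data, every exact row algorithm needs $\Omega(N^\gamma)$ rows (Theorem 5.3). More generally, if each elimination uses at most $q\le N^\gamma$ pivots, then
$$\Omega\big(N^{1/2}q^{-(d+1)/(2d-2)}\big)$$
rows are needed (Theorem 5.1). The exponent of `trimed` is therefore optimal for every constant $q$, and a better exponent requires polynomially many pivots in a single bound.

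## 2 Previous works

### 2.1 Medoid algorithms

To our knowledge, $O(N^{1/2})$ is the best previous bound for an exact row algorithm in this setting. `TOPRANK` (Okamoto et al., 2008) uses $\tilde O(N^{2/3})$ rows under an assumption on the energies, and errs with small probability. The bandit algorithms of Bagaria et al. (2018) and Baharav and Tse (2019) sample individual distances. They may also err, and their cost depends on the gaps between energies.

Using coordinates and convexity, Har-Peled et al. (2020) find the medoid of $N$ uniform points in a square in expected time $O(N^{4/3}\log^2N)$. Theorem 4.1 gives $O(N^{6/5})$ from the triangle inequality alone.

An input that is *promised* to be Euclidean is an easier problem than ours. Then $d+1$ generic rows determine all distances, and multipole methods (Greengard and Rokhlin, 1987) approximate all energies to high precision in near-linear time. These methods are not correct on general metrics, and our lower bounds do not apply to them.

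### 2.2 Pivots and certificates

The bound $D(i,l)\ge\max_p|D(p,i)-D(p,l)|$ is standard in metric search (Vidal Ruiz, 1986). It also underlies landmark methods for shortest paths, where landmarks behind an endpoint are known to work best (Goldberg and Harrelson, 2005). Bergamini et al. (2017) sum essentially its one-pivot version over $l$ to find central nodes of graphs.

Lemma 5.2 adapts the adversary argument showing that pivot bounds are optimal for metric search (see Hetland, 2020). Dragan et al. (2018) study row certificates for the radius and diameter of a graph. The exponent $(d-1)/2$ in our counting of directions is familiar from the approximation of convex bodies by polytopes (Dudley, 1974).

## 3 Our new medoid algorithm: `multimed`

For a nonempty set $P$ of computed elements and a partition $\mathcal G$ of $\{1,\dots,N\}$ into groups, define
$$L_{P,\mathcal G}(i)=\frac1N\sum_{G\in\mathcal G}\max_{p\in P}\Big|\sum_{l\in G}\big(D(p,l)-D(p,i)\big)\Big|.$$
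We write $L_P$ when all groups are singletons. The triangle inequality gives
$$\max_{p\in P}|E(p)-D(p,i)|\le L_{P,\mathcal G}(i)\le L_P(i)\le E(i).\tag{1}$$
The left side is the bound used by `trimed`. In `multimed` all groups are singletons. Larger groups are used in §4.

**Algorithm 1** (`multimed`)

1. Shuffle the elements and relabel them $1,\dots,N$.
2. Compute the first $b=\min(N,\lceil\log^2N\rceil)$ elements and set $m\leftarrow1$. The set of elements computed so far is always denoted by $P$.
3. For $j=2,\dots,N$, if $L_{P,\mathcal G}(j)<E(m)$:
   - (a) compute $j$, unless $j\in P$;
   - (b) compute the first $p\notin P$ with $D(m,p)\le4D(m,j)$, if there is one;
   - (c) if $E(j)<E(m)$, set $m\leftarrow j$.
4. Return $m$.

We call $j$ a *survivor* if (a)–(c) are executed at step $j$, and we call the element computed in (b) its *helper*. Helpers ensure that a region with many survivors also receives an unbiased sample of pivots.

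**Theorem 3.1.** *On every finite metric space, and whichever partitions are used, Algorithm 1 returns a medoid.*

*Proof.* If $j$ does not survive, then $E(j)\ge E(m)$ by (1). If it survives, its energy is compared with $E(m)$. So after step $j$, element $m$ has least energy among $1,\dots,j$. ∎

**Assumption A.** Distances are given by a norm on $\mathbb R^d$. The points are drawn independently from a distribution $\nu$ with a density $f$ and a finite second moment. There are positive constants $\rho,\delta_0,\delta_1$ such that $\delta_0\le f\le\delta_1$ within distance $\rho$ of a minimiser of $x\mapsto\int\|x-y\|\,d\nu(y)$. If the norm is not Euclidean, we also require $f(y)\le\delta_1(1+\|y\|)^{-d-1}$ everywhere.

**Theorem 3.2.** *Under Assumption A, the expected number of elements computed by `multimed` is $O(N^\gamma)$.*

### 3.1 On the assumptions in Theorem 3.2

The density bounds near the centre correspond to those of Newling and Fleuret. Quadratic growth of the energy is not assumed, since it follows from them (Lemma A.1). Nondegenerate Gaussians and uniform distributions on boxes satisfy Assumption A for every norm.

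All implied constants, and the positive constants $c,C$ below, may depend on $d$, the norm and $\nu$. They may be exponential in $d$.

### 3.2 Sketch of proof of Theorem 3.2

An element $j$ at distance $s$ from the centre has surplus energy of order $s^2$. Consider a pivot at distance about $s$ behind $j$, at angle $\theta$ to the line from $l$ through $j$. It bounds $D(j,l)$ with error about $s\theta^2$. For a general norm this holds on average over $l$.

It therefore suffices to surround $j$ with pivots at angular resolution about $\sqrt s$. About $s^{-(d-1)/2}$ random pivots do this for most elements at scale $s$ simultaneously. Computing all those elements would instead cost $Ns^d$ rows. The two costs meet at $s=N^{-2/(3d-1)}$, where both equal $N^\gamma$. The full proof is in SM-A.

## 4 Our accelerated algorithm: `fast-multimed`

Evaluating $L_P(j)$ takes $N|P|$ operations, which is too slow when distances are cheap. We therefore group elements using the first $b$ rows.

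Let $\Delta=2\max_{p\le b,\,l}D(p,l)$. For $0\le t\le\lceil\log_2N\rceil$, let $\mathcal G_t$ group the elements $l$ by the vector
$$\big(\lfloor 2^tD(p,l)/\Delta\rfloor\big)_{p\le b}.$$
These partitions are nested, and $\mathcal G_0$ has one group. At step $j$, let
$$r_j=\#\{l:D(m,l)\le D(m,j)\}.$$
`fast-multimed` is Algorithm 1 using, at step $j$, the finest $\mathcal G_t$ with at most $(N/r_j)^{3/4}$ groups.

**Theorem 4.1.** *Let $R$ be the number of elements computed by `fast-multimed`.*

*(a) On every metric space, the expected number of operations besides obtaining rows is $O(N\,\mathbb ER+N\log^3N)$.*

*(b) Suppose Assumption A holds, the norm is Euclidean, and all moments of $\nu$ are finite. Then $\mathbb ER=O(N^\gamma)$, and the expected run time is $O(N^{1+\gamma})$.*

Real arithmetic has unit cost here, and the memory used is $O(NR)$. The proof is in SM-B.

## 5 Optimality results

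In this section Assumption A holds with the Euclidean norm.

### 5.1 Bounds using few pivots

**Theorem 5.1.** *Let $1\le q\le N^\gamma$. With probability $1-O(N^{-\gamma})$ there is a set $J$ with*
$$|J|\ge cN^{1/2}q^{-(d+1)/(2d-2)}\ge cN^\gamma$$
*such that $L_Q(j)<E^*$ for every $j\in J$ and every nonempty set $Q\not\ni j$ of at most $q$ elements. The constants do not depend on $q$.*

An algorithm that uses at most $q$ pivots per elimination must therefore compute every element of $J$. The proof is in SM-C.

### 5.2 Arbitrary exact row algorithms

**Lemma 5.2.** *Let $m\in P$. Then $m$ is a medoid of every metric that agrees with $D$ on the rows in $P$ if and only if $L_P(j)\ge E(m)$ for all $j$.*

*Proof.* Sufficiency follows from (1). For necessity, note that $D_P(i,l)=\max_{p\in P}|D(p,i)-D(p,l)|$ is a pseudometric agreeing with $D$ on the rows in $P$. For $0<\eta<1$, the metric $(1-\eta)D_P+\eta D$ also agrees on those rows. In this metric $m$ has energy $E(m)$, while the energy of $j$ tends to $L_P(j)$ as $\eta\to0$. ∎

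**Theorem 5.3.** *With probability $1-O(N^{-\gamma})$ over the data, every run of every exact row algorithm computes $\Omega(N^\gamma)$ elements.*

*Proof.* Apply Theorem 5.1 with $q=\lfloor c'N^\gamma\rfloor$, where $c'$ is small enough that $|J|>q$. Suppose a run computes fewer than $q$ elements and returns $m$. Let $P$ consist of those elements and $m$. Some $j\in J$ lies outside $P$, so $L_P(j)<E^*\le E(m)$. By Lemma 5.2, there is a metric on which the same run gives a wrong answer. ∎

## 6 Conclusion and future work

On random Euclidean data, exact medoid computation takes $\Theta(N^{(d-1)/(3d-1)})$ rows, and no other norm requires a larger exponent. These results are asymptotic, and we have not run experiments.

We have not determined the best exponent for individual non-Euclidean norms, or proved a matching upper bound for intermediate $q$ in Theorem 5.1. Our lower bounds do not cover algorithms that may err or that read single entries. It would also be interesting to find the exponent for sparse random spatial networks, where shortest paths coalesce.

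# Supplementary Material

## SM-A Proof of Theorem 3.2

We take $N$ large, assume $\rho\le1$, and move the minimiser in Assumption A to the origin. This changes the tail bound on $f$ only by a constant. The shuffled points are still independent with law $\nu$. Write $B(r)=\{x:\|x\|\le r\}$ and
$$\kappa=\frac{d-1}2,\qquad s_0=N^{-1/(d+\kappa)},\qquad s_1=N^{-1/(10d)},\qquad\zeta=N^{-1/2}\log N.$$
Then $Ns_0^d=s_0^{-\kappa}=N^\gamma$. Also $\zeta=o(s_0)$, because $s_0\ge N^{-2/5}$. Define
$$F(x)=\int(\|x-y\|-\|y\|)\,d\nu(y),\qquad\bar E=\frac1N\sum_l\|x_l\|,$$
$$\Gamma(w,z)=\|w+z\|+\|w-z\|-2\|w\|,\qquad\omega_\theta(w)=\max_{\|z\|\le\theta}\Gamma(w,z).$$
We have $F\ge0$, $\Gamma\ge0$ and $\omega_\theta\le2\theta$. The following lemma is proved in SM-D.

**Lemma A.1.** *Under Assumption A there are constants $0<\alpha\le\beta$ such that:*

*(i) $\alpha\|x\|\min(\|x\|,1)\le F(x)\le\beta\|x\|^2$ for all $x$.*

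*(ii) $\int\omega_\theta\big(\frac{y-x}{\|y-x\|}\big)\,d\nu(y)\le C\theta^2$ for all $x\in B(1)$ and $\theta>0$.*

*(iii) On an event $\mathcal E$ of probability $1-O(1/N)$, we have $\bar E\le C$ and $|E(i)-\bar E-F(x_i)|\le\zeta\|x_i\|$ for all $i$.*

After the first $b$ rows, each survivor costs at most two rows, so it suffices to count survivors. The complement of $\mathcal E$ contributes $O(1)$ to the expectation. Below, deterministic claims are made on $\mathcal E$, and expectations are not conditioned on $\mathcal E$.

**Step 1: the current best element.** Put $a=\sqrt{\alpha/(128\beta)}$. For $s\in[s_0,s_1]$, let $\tau_s$ be the first index with $x_{\tau_s}\in B(as)$, or $N$ if there is none. Then $\mathbb E\tau_s\le Cs^{-d}$. At every step after $\tau_s$,
$$E(m)-\bar E\le\beta a^2s^2+\zeta as\le\alpha s^2/64.$$
On the other hand, $E(i)-\bar E\ge\frac\alpha2\|x_i\|\min(\|x_i\|,1)$ whenever $\|x_i\|\ge s_0/4$. So at every step after $\tau_s$,
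$$\|x_m\|<s/4,\qquad E(i)-E(m)\ge\alpha s^2/4\quad\text{whenever }\|x_i\|\ge s.\tag{2}$$

**Step 2: very near and far elements.** The expected number of elements in $B(s_0)$ is $O(N^\gamma)$.

Now consider survivors after $\tau_{s_1}$ with norm at least $s_1$. If $j<j'$ are two of them, then (1) at step $j'$ gives $E(j)-D(j,j')<E(m)$. By (2), $D(j,j')>\alpha s_1^2/4$.

Using the pivot $m$ in (1), each such survivor satisfies $D(m,j)<2E(m)\le C$. They therefore lie in a ball of constant radius, and by volume there are $O(s_1^{-2d})=O(N^{1/5})$ of them. Since $\gamma\ge1/5$, this number and $\mathbb E\tau_{s_1}$ are both $O(N^\gamma)$.

**Step 3: helpers in a shell.** The remaining elements lie in the $O(\log N)$ shells $\{s\le\|x\|<2s\}$ with $s=2^ks_0\le s_1$ and $k\ge0$. Fix a shell and put
$$\lambda=(s/s_0)^{\kappa/2},\qquad n=\lceil\lambda s^{-d-\kappa}\rceil\le N,\qquad h=\#\{p\le n:x_p\in B(10s)\}.$$
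Then $\mathbb Eh\le C\lambda s^{-\kappa}=CN^\gamma/\lambda$. By Wald's identity, the expected number of shell elements with index at most $\tau_s$ is $O(1)$.

For a shell element $j>\tau_s$, (2) gives $3s/4\le D(m,j)\le9s/4$. The ball from which its helper is chosen thus contains $B(5s/2)$ and lies in $B(10s)$. We claim that once the shell has had $h$ survivors after $\tau_s$,
$$\text{every }p\le n\text{ with }x_p\in B(5s/2)\text{ belongs to }P.\tag{3}$$
Suppose such a $p$ were still uncomputed. Then each of those $h$ survivors found a helper in $B(10s)$ with index below $p$. These helpers are distinct, and together with $p$ they contradict the definition of $h$.

**Step 4: the loss in the bound.** Fix $j$ in the shell. For $l\ne j$ let $u_l=(x_l-x_j)/D(j,l)$, and let $u_j$ be a fixed unit vector. Let $\phi_l$ be a linear functional of norm one with $\phi_l(u_l)=1$, chosen measurably. Put
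$$\varepsilon_l(p)=\|x_j-x_p\|-\phi_l(x_j-x_p)\in[0,2D(j,p)].$$
Since $D(p,l)\ge\phi_l(x_l-x_p)=D(j,l)+\phi_l(x_j-x_p)$, we have
$$D(p,l)-D(p,j)\ge D(j,l)-\varepsilon_l(p).\tag{4}$$
Define
$$z_l=\min\Big(5s,\ \min_{p\le n,\ D(j,p)\le s/2}\varepsilon_l(p)\Big),\qquad Z_j=\frac1N\sum_lz_l,$$
and call $j$ *bad* if $Z_j>\alpha s^2/16$. Being bad depends only on the points, not on the algorithm's decisions.

Suppose that $j>\tau_s$ and that (3) holds at step $j$. Then
$$\text{for each }l\text{ there is }p\in P\text{ with }\varepsilon_l(p)\le z_l\text{ and }D(j,p)\le 3s.\tag{5}$$
Indeed, take $p=m$ if $z_l=5s$, and otherwise take the minimiser defining $z_l$. By (4), $L_P(j)\ge E(j)-Z_j$. By (2), $j$ can then survive only if it is bad.

**Step 5: summing over shells.** By Lemma A.2 below, the expected number of bad elements in the shell is at most
$$CNs^d(e^{-c\lambda}+N^{-2})\le CN^\gamma\lambda^{2d/\kappa}e^{-c\lambda}+1=O(N^\gamma/\lambda+1).$$
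Together with Step 3, this shows that the shell has $O(N^\gamma/\lambda+1)$ survivors in expectation. As $\lambda=2^{k\kappa/2}$ grows geometrically, the sum over shells is $O(N^\gamma)$. ∎

**Lemma A.2.** *Conditionally on any position of $x_j$ in the shell, $j$ is bad with probability at most $Ce^{-c\lambda}+N^{-2}$.*

*Proof.* For a unit vector $u$ and $0<\theta\le1$, consider the cone
$$K(u,\theta)=\{x_j-t(u+z):0\le t\le s/4,\ \|z\|\le\theta\}.$$
It lies within distance $s/2$ of $x_j$. It is the convex hull of $x_j$ and a ball of radius $s\theta/4$ centred at distance $s/4$ from $x_j$. Hence $\nu(K(u,\theta))\ge cs^d\theta^{d-1}$.

If $x_p=x_j-t(u_l+z)$ lies in $K(u_l,\theta)$, then $-\phi_l(z)\le\|u_l-z\|-1$ gives
$$\varepsilon_l(p)=t\big(\|u_l+z\|-1-\phi_l(z)\big)\le s\,\omega_\theta(u_l).$$

Let $\theta_k=2^k\xi\sqrt s$, with a small constant $\xi$ fixed below. Let $k^*$ be the last index with $\theta_k\le1$. For $l\neq j$, let $I_{l,k}$ indicate that $K(u_l,\theta_k)$ contains no $x_p$ with $p\le n$ and $p\notin\{j,l\}$. Considering the narrowest occupied cone, we get
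$$z_l\le s\,\omega_{\theta_0}(u_l)+Y_l,\qquad Y_l=s\sum_{0\le k<k^*}\omega_{\theta_{k+1}}(u_l)I_{l,k}+5sI_{l,k^*}.$$

By Lemma A.1(ii), the first term has mean at most $C\xi^2s^2$. Fix $\xi$ so that this is at most $\alpha s^2/64$. Given $x_j$, these terms are independent over $l\ne j$ and lie in $[0,2s]$. By Hoeffding's inequality, with probability at least $1-N^{-2}$, their contribution to $Z_j$ together with that of $z_j$ is at most
$$\alpha s^2/64+\zeta s+5s/N\le\alpha s^2/32.$$

For the second term, independence of the other points gives
$$\mathbb E[I_{l,k}\mid x_j,x_l]\le\exp\big(-c(n-2)s^d\theta_k^{d-1}\big)\le\exp(-c'\lambda2^k).$$
Using Lemma A.1(ii), $\theta_{k^*}>1/2$ and $\lambda\ge1$, we obtain
$$\mathbb E[Y_l\mid x_j]\le Cs^2\sum_{k\ge0}4^ke^{-c'\lambda2^k}\le Cs^2e^{-c'\lambda}.$$
By Markov's inequality, $\frac1N\sum_{l\ne j}Y_l$ exceeds $\alpha s^2/32$ with probability at most $Ce^{-c'\lambda}$. ∎

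## SM-B Proof of Theorem 4.1

### Part (a)

Each partition refines the previous one by $b$ bits per element, so all are built in time $O(N\log^3N)$.

When a row is computed, we store its sum over each group of each partition with at most $N^{3/4}$ groups. Summing from fine to coarse takes time $O(N)$. Finding a helper also takes time $O(N)$, and there are at most $R$ survivors.

Whenever $m$ changes we sort its row, so that $r_j$ and the required partition can be found in time $O(\log N)$. Changes of $m$ are records in a random order, so their expected number is $O(\log N)$.

The test at step $j$ costs $O(RN^{3/4}r_j^{-3/4})$. Condition on the first $j-1$ elements of the shuffle. They determine $m$, and the next element is uniform among the remaining $n_j=N-j+1$. So the conditional mean of $r_j^{-3/4}$ is at most
$$\frac1{n_j}\sum_{r=1}^{n_j}r^{-3/4}\le4n_j^{-3/4}.$$
These bounds sum to at most $16N^{1/4}$. Since $e^u\le1+2u$ on $[0,1]$, it follows that
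$$\mathbb E\exp\Big(\sum_jr_j^{-3/4}\Big)\le\exp(32N^{1/4}).$$
Thus $\sum_jr_j^{-3/4}\le33N^{1/4}$ except with probability $\exp(-N^{1/4})$. In that case all tests together cost $O(NR)$. They never cost more than $O(N^3)$, so the exceptional event is negligible. ∎

### Part (b)

The proof in SM-A used singleton groups only in the last deduction of Step 4. It therefore suffices to prove the following, outside an event of probability $O(1/N)$: whenever $j>\tau_s$ lies in shell $s$ and (5) holds, the partition $\mathcal G$ used at step $j$ satisfies
$$L_{P,\mathcal G}(j)\ge E(j)-2Z_j-o(s^2),\tag{6}$$
uniformly in $j$ and $s$. By (2), such a $j$ again survives only if it is bad.

Put $\eta=1/(200d)$ and $w=s^{3/5}$. Let $e_1,\dots,e_d$ be the standard basis. With probability $1-O(1/N)$, the following hold for all shells:

1. All points lie in $B(N^\eta)$.
2. There are $p_0,\dots,p_d\le b$ whose points lie within $\rho/(8d)$ of $0,\frac\rho2e_1,\dots,\frac\rho2e_d$ respectively.
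3. $B(5s/2)$ contains at most $CNs^d$ points.
4. Every $j$ in the shell has $A_j:=\frac1N\sum_l\min(1,w^2/D(j,l)^2)=o(s)$, where the term $l=j$ equals $1$.

Property 1 follows from Markov's inequality for a high moment. Property 2 fails with probability at most $(d+1)e^{-cb}$. Property 3 is a Chernoff bound. For property 4, the conditional mean of $A_j$ given $x_j$ is $O(w^2\log(1/w)+1/N)=o(s)$, because $d\ge2$ and $f$ is bounded near the origin. Hoeffding's inequality bounds all the deviations by $\zeta=o(s)$.

*The partition is fine enough.* Properties 1 and 2 give $c\le\Delta\le4N^\eta$. So some available level $t$ has $s^{2/3}/2<2^{-t}\Delta\le s^{2/3}$. The groups of $\mathcal G_t$ are determined by the signs of $b2^t$ quadratic polynomials. Now $M$ quadratics on $\mathbb R^d$ have $O(M^d)$ sign patterns (Matoušek, 2002, §6.2). Since $s\le s_1$,
$$|\mathcal G_t|\le C(bN^\eta s^{-2/3})^d=o(s^{-3d/4}).$$
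By (2) and property 3, $(N/r_j)^{3/4}\ge cs^{-3d/4}$. Hence $\mathcal G$ refines $\mathcal G_t$.

*Its groups have small diameter.* If $l,l'$ share a group, then $|D(p,l)^2-D(p,l')^2|\le4N^\eta s^{2/3}$ for every $p\le b$. Subtracting the expressions for $p_k$ and $p_0$ gives
$$|\langle x_l-x_{l'},\,x_{p_k}-x_{p_0}\rangle|\le4N^\eta s^{2/3}\qquad(1\le k\le d).$$
By property 2, the matrix with rows $x_{p_k}-x_{p_0}$ has an inverse of norm at most $4/\rho$. So $D(l,l')\le CN^\eta s^{2/3}\le w$. It follows that
$$\|u_l-u_{l'}\|^2\le4\min(1,w^2/D(j,l)^2).$$

*One pivot serves each group.* In a group $G$, choose $l'$ minimising $z_{l'}$, and take the pivot $p$ that (5) gives for $l'$. In Euclidean space $\varepsilon_l(p)=\frac12D(j,p)\|u_l-v\|^2$, where $x_j-x_p=D(j,p)v$ and $\|v\|=1$. So for every $l\in G$,
$$\varepsilon_l(p)\le2\varepsilon_{l'}(p)+D(j,p)\|u_l-u_{l'}\|^2\le2z_l+12s\min(1,w^2/D(j,l)^2).$$
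Summing (4) over all groups gives $L_{P,\mathcal G}(j)\ge E(j)-2Z_j-12sA_j$, which is (6). ∎

## SM-C Proof of Theorem 5.1

We keep the notation from the start of SM-A and put $\mu=\nu(B(\rho))$.

**Step 1: one pivot is accurate for few terms.** Fix a threshold $t>0$. For $x_j\in B(\rho)$ and $p\ne j$, say that $p$ *covers* $l$ for $j$ if $x_l\in B(\rho)$ and
$$D(j,l)-|D(p,l)-D(p,j)|\le t.$$
Write $A=D(j,l)\le2$, $H=D(p,l)$ and $v=D(j,p)$. Let $y$ be the distance from $x_l$ to the line through $x_j$ and $x_p$. Suppose $y>0$, and let $\psi$ be the angle of the triangle at $x_p$. Then
$$A^2-(H-v)^2=2Hv(1-\cos\psi)\ge Hv\sin^2\psi=vy^2/H.$$
Since $|H-v|\le A$,
$$A-|H-v|\ge\frac{vy^2}{2A(A+v)}\ge\frac{y^2\min(v,1)}{12}.$$
Covered points therefore lie in the intersection of $B(\rho)$ with a tube, and this set has $\nu$-measure at most $C_1(t/\min(v,1))^\kappa$. Define
$$g(v)=\min\big(1,\ 2C_1(t/\min(v,1))^\kappa\big).$$
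A binomial variable $X$ satisfies $\mathbb P(X\ge2\mathbb EX+u)\le e^{-u}$. Condition on $x_j,x_p$ and take a union bound over pairs. With probability $1-O(1/N)$, for all such $j$ and $p$,
$$p\text{ covers at most }Ng(D(j,p))+\log^2N\text{ elements for }j.\tag{7}$$
Also with probability $1-O(1/N)$, at least $\mu N/2$ points lie in $B(\rho)$.

**Step 2: parameters.** For a small constant $a_0$, define $r$, $t$ and $s$ by
$$r=a_0(q/N)^{1/d},\qquad2C_1(t/r)^\kappa=\frac\mu{16q},\qquad s^2=\frac{\mu t}{16\beta}.$$
Since $\kappa<d$,
$$\Lambda:=N\delta_1\int_{\|z\|\le r}g(\|z\|)\,dz\le CNt^\kappa r^{d-\kappa}\le Ca_0^d,$$
with $C$ independent of $a_0$. Fix $a_0$ so that $\Lambda\le\mu/128$.

Now $s^{2d}$ is a constant multiple of $N^{-1}q^{-(d+1)/(d-1)}$. For $1\le q\le N^\gamma$ we therefore have $s\ge cs_0$, and $r+s\to0$ uniformly. Moreover
$$M:=N\nu(B(s))\ge cN^{1/2}q^{-(d+1)/(2d-2)}\ge cN^\gamma.$$

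**Step 3: most central elements get little help from their neighbours.** Put
$$k(x,x')=g(\|x-x'\|)\,\mathbf 1\{\|x\|\le s,\ \|x-x'\|\le r\},$$
$$W_j=\sum_{p\ne j}k(x_j,x_p),\qquad U=\sum_jW_j.$$
We have $0\le k\le1$ and $\mathbb Ek(x_1,x_2)\le M\Lambda/N^2$. Integrating either argument of $k$ against $\nu$ gives at most $\Lambda/N$. In particular $\mathbb EU\le M\Lambda$.

Terms of $U$ with disjoint indices are independent. At most $2N^2$ pairs of terms share both indices, and at most $4N^3$ share exactly one. So
$$\operatorname{Var}U\le2M\Lambda+4M\Lambda^2\le6M.$$
By Chebyshev's inequality, with probability $1-O(1/M)$ we have $U\le\mu M/64$ and at least $M/2$ points lie in $B(s)$. On this event
$$J=\{j:x_j\in B(s),\ W_j\le\mu/16\}$$
has at least $M/4$ elements.

**Step 4: no element of $J$ can be eliminated.** Let $j\in J$, and let $Q\not\ni j$ have at most $q$ elements. Pivots further than $r$ from $x_j$ have $g(D(j,p))\le\mu/(16q)$. By (7), the pivots in $Q$ together cover at most
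$$NW_j+\mu N/16+q\log^2N\le\mu N/4$$
elements. At least $\mu N/4$ points of $B(\rho)$ remain uncovered, so
$$L_Q(j)\le E(j)-\mu t/4=E(j)-4\beta s^2.$$
On $\mathcal E$, Lemma A.1 gives $E(j)\le\bar E+\beta s^2+\zeta s$ and $E^*\ge\bar E-\zeta^2/(4\alpha)$. Since $\zeta=o(s)$, we have $E(j)\le E^*+2\beta s^2$. Hence $L_Q(j)<E^*$. ∎

## SM-D Proof of Lemma A.1

Parts (i) and (ii) use the classical fact that second differences telescope along a line. Let $e$ be a unit vector, let $h,T>0$, and put $G(t)=\|w+(t+h)e\|-\|w+te\|$. Then
$$\int_{-T}^T\Gamma(w+te,he)\,dt=\int_{T-h}^TG(t)\,dt-\int_{-T-h}^{-T}G(t)\,dt.\tag{8}$$
We write $\hat w=w/\|w\|$.

**Part (ii).** For the Euclidean norm and a unit vector $u$, we have $\Gamma(u,z)\le2\sqrt{1+\|z\|^2}-2\le\|z\|^2$, which suffices.

For a general norm, $|G|\le h$, so (8) is at most $2h^2$. By Fubini's theorem, $\int_{B(1)}\Gamma(w,he)\,dw\le Ch^2$.

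Fix a basis $e_1,\dots,e_d$ of unit vectors. The ball $B(\theta)$ lies in the convex hull of the points $\pm C\theta e_k$. As $\Gamma(w,\cdot)$ is convex, even and nonnegative, $\omega_\theta(w)\le\sum_k\Gamma(w,C\theta e_k)$. Thus $\int_{B(1)}\omega_\theta(w)\,dw\le C\theta^2$.

For $0<\|w\|\le1$, convexity also gives $\Gamma(w,z)=\|w\|\,\Gamma(\hat w,z/\|w\|)\ge\Gamma(\hat w,z)$. Let $\sigma$ be the law of $\hat w$ for $w$ uniform in $B(1)$. We conclude that
$$\int\omega_\theta\,d\sigma\le C\theta^2\qquad\text{for all }\theta>0.\tag{9}$$
In polar coordinates $y=x+tu$, Lebesgue measure is a constant multiple of $t^{d-1}dt\,d\sigma(u)$. For $x\in B(1)$, the tail bound on $f$ thus shows that the direction of $y-x$ has uniformly bounded density with respect to $\sigma$. Now (9) gives (ii).

**Part (i), upper bound.** Since $F(-x)\ge0$,
$$F(x)\le F(x)+F(-x)=\int\Gamma(y,x)\,d\nu(y)\le\int\|y\|\,\omega_{\|x\|/\|y\|}(\hat y)\,d\nu(y).$$
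In the Euclidean case this is at most $\|x\|^2\int\|y\|^{-1}d\nu(y)$. Otherwise, by (9), it is at most $C\|x\|^2\int_0^\infty t^{d-2}(1+t)^{-d-1}dt$. Both integrals are finite, as $d\ge2$ and $f$ is bounded near the origin.

**Part (i), lower bound.** Let $T=\rho/2$ and $x=2he$, with $\|e\|=1$ and $h\le T/2$. Since $F\ge0=F(0)$,
$$F(x)\ge F(2he)-2F(he)+F(0)=\int\Gamma(he-y,he)\,d\nu(y).$$
Restrict the integral to $he-y=w+te$, where $|t|\le T$, $\|w\|\le T/8$, and $w$ is orthogonal to $e$ in the standard inner product. All such $y$ lie in $B(\rho)$, where $f\ge\delta_0$.

For $t\ge T/2$, the convex function $t\mapsto\|w+te\|$ has slope at least $(t-2\|w\|)/t\ge1/2$. Similarly its slope is at most $-1/2$ for $t\le-T/2$. So (8) is at least $h^2$.

Integrating over $w$ gives $F(x)\ge c\|x\|^2$ on $B(T)$. By convexity, $F(x)/\|x\|$ is nondecreasing along rays from the origin, which gives the stated bound everywhere.

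**Part (iii).** Chebyshev's inequality gives $\bar E\le C$ with probability $1-O(1/N)$. Given $x_i$, the variables $\|x_i-x_l\|-\|x_l\|$ for $l\ne i$ are independent, have mean $F(x_i)$, and are at most $\|x_i\|$ in absolute value. The term $l=i$ changes the deviation of the average by at most $2\|x_i\|/N$. By Hoeffding's inequality,
$$\mathbb P\big(|E(i)-\bar E-F(x_i)|>\zeta\|x_i\|\big)\le2e^{-c\log^2N}.$$
A union bound over $i$ completes the proof. ∎
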